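\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rmin}{\underline\rho}
\newcommand{\rmax}{\bar\rho}

\title{\LARGE\bf Forced Excursions in Prescribed Performance Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Prescribed bounds on the stationarity residual, the constraint
violations, and the multiplier-weighted squared slack can force every
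convergent continuous trajectory away from the optimizer of a strongly
convex program. Under the bounds that Gkesoulis et al.\ allocate to a
small distance specification $\rho_x$, a projection problem with four
variables and five affine constraints has a primal--dual warm start at
distance $O(\rho_x^2)$ from which every such trajectory must go out to a
distance of order $\rho_x$. For fixed curvature and Slater data, the
worst case of this excursion over warm starts is determined with its
exact leading constant as the bounds tend to zero, whatever their ratios.
The matching trajectory is built with knowledge of the optimizer.
With $n$ variables, a much smaller excursion may be possible only along
paths of length $2^{\Omega(\sqrt n)}\rho_x^2$. Moreover, it is
PSPACE-hard to decide whether the necessary excursion is below $\rho_x^2$
or above a constant multiple of $\rho_x$, even for projections onto
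polyhedra with a given optimal primal--dual pair.
\end{abstract}

\section{Introduction}
Prescribed performance control confines an error signal to an envelope
fixed in advance \cite{bechlioulis2014}. Gkesoulis et al.\
\cite{gkesoulis2026} carry this idea to strongly convex programs with
inequality constraints. Their primal--dual flow keeps three
Karush--Kuhn--Tucker (KKT) errors inside such envelopes, and a
certificate in the line of \cite{mangasarian1988} turns the envelopes
into a bound on the distance to the optimizer. They note that this bound
can be conservative. In particular, it does not become smaller when the
algorithm starts near the optimizer. This raises the question of whether
a finer analysis, or another algorithm, could keep a good warm start
close to the optimizer while respecting the same envelopes.

Limitations that apply to every controller are classical for
nonminimum-phase plants \cite{seron1997}, and gain budgets for
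prescribed-time regulation are studied in \cite{abdelaal2026}. In
optimization, transient growth has been quantified for accelerated
methods \cite{mohammadi2021}. Parametric solution paths can have
exponentially many pieces \cite{murty1980,mairal2012}, and predicting the
course of the simplex method or of a homotopy method can be
PSPACE-complete \cite{fearnley2015,goldberg2013}. However, these
optimization results concern the path of a specified method. They do not
say whether bounds on the KKT errors obstruct all paths at once.

Such an obstruction is constructed and measured here. The lower bounds
hold for all convergent continuous trajectories, including those planned
with full knowledge of the problem and with unlimited speed. The main
results are the following.
\begin{itemize}
\item The worst-case excursion from a warm start is determined to leading
order for small bounds, with at least four variables and five
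constraints. For the allocation weights used in \cite{gkesoulis2026},
four variables, and zero initial stationarity residual, it is $.3$ times
the certified distance. The initial distance is only of the order of the
square of the certified distance.
\item Projection problems in $n$ variables are given that admit a short
trajectory and a trajectory with small excursion, but for which a small
excursion requires a length exponential in $\sqrt n$.
\item It is PSPACE-hard to recognize the instances on which the
certificate of \cite{gkesoulis2026} can be improved by a large factor.
For the instance-dependent bound derived below, hardness holds between
an arbitrarily small fraction of the bound and almost all of it.
\end{itemize}
The last two results use known properties of the solution graphs of
Boolean formulas \cite{gopalan2009,ohsaka2023,hirahara2024}. The new step
is their embedding in the performance set of a strongly convex program.
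Sections~\ref{sec:problem}--\ref{sec:specifications} fix the setting,
Sections~\ref{sec:upper}--\ref{sec:lower} prove the matching bounds,
Section~\ref{sec:cost} treats length and hardness, and
Section~\ref{sec:numerical} works through a small example.

\noindent\textit{Notation:}
The Euclidean norm is $\norm\cdot$, $\col$ stacks vectors, and
$\mathbf 1$ is a vector of ones. Inequalities and the positive part
$(\cdot)_+$ act componentwise. The normal cone of a convex set $Y$ at $y$
is $N_Y(y)$. A \emph{flip} changes one entry of a Boolean assignment.

\section{Problem formulation}\label{sec:problem}
With $g:=\col(g_1,\ldots,g_m)$, the program under study is
\begin{equation}\label{eq:problem}
 \underset{x\in\R^n}{\operatorname{minimize}}\ f(x)
 \quad\text{subject to}\quad g(x)\leq0 .
\end{equation}
The problem class is that of \cite{gkesoulis2026}, described by constants
$\mu,\delta,G>0$.
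\begin{assumption}\label{ass:problem}
All $g_i$ are convex and $C^2$, and $f$ is $C^2$ with
$\nabla^2f\succeq\mu I_n$ everywhere.
\end{assumption}
\begin{assumption}\label{ass:slater}
Some $x_s\in\R^n$ satisfies $g(x_s)\leq-\delta\mathbf 1$ and
$\norm{\nabla f(x_s)}\leq G$.
\end{assumption}
Then \eqref{eq:problem} has a unique optimizer $x^\star$ and at least one
optimal multiplier $\lambda^\star$. It is called a \emph{projection
problem} if $f(x)=\frac\mu2\norm{x-c}^2$ and $g$ is affine. Set
$\Lambda:=G^2/(4\mu\delta)$, $g^+:=(g)_+$, $s:=(-g)_+$, and
\begin{equation*}
 \begin{aligned}
 r(x,\lambda)&:=\nabla f(x)+\textstyle\sum_i\lambda_i\nabla g_i(x),\\
 S(x,\lambda)&:=\textstyle\sum_i\lambda_is_i(x)^2 .
 \end{aligned}
\end{equation*}

\section{Prescribed performance specifications}\label{sec:specifications}
For positive bounds $\rho:=(\rho_1,\rho_2,\rho_S)\in\R^n\times\R^m\times\R$,
let $\Omega_\rho$ be the set of pairs $(x,\lambda)$ with $\lambda\geq0$ and
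\begin{equation}\label{eq:funnel}
 |r_j|<\rho_{1,j},\quad g_i<\rho_{2,i},\quad S<\rho_S
 \quad\text{for all }i,j.
\end{equation}
Write $b:=\norm{\rho_1}$, $\rmin:=\min_j\rho_{1,j}$,
$\rmax:=\max_i\rho_{2,i}$, and
\begin{equation}\label{eq:B}
 B_\rho:=\Lambda\rmax+
 \frac{\rho_S+\sqrt{\rho_S^2+\delta\rho_S(b+G)^2/\mu}}{2\delta}.
\end{equation}
Let $\bar d_\rho$ be the positive root of
$\mu\bar d_\rho^{\,2}=b\bar d_\rho+B_\rho$. The proof of
\cite[Theorem~2]{gkesoulis2026} is pointwise. It shows that every
$(x,\lambda)\in\Omega_\rho$ and every optimal multiplier satisfy
\begin{equation}\label{eq:certificate}
 (\lambda^\star)^\top g^+(x)-\lambda^\top g(x)<B_\rho,\quad
 \norm{x-x^\star}<\bar d_\rho .
\end{equation}
For a distance specification $\rho_x$ and positive weights
$\theta_r,\theta_c,\theta_g$ with sum one, the allocation of
\cite{gkesoulis2026} with common margin $\delta$ is
\begin{equation}\label{eq:allocation}
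 \begin{gathered}
 \rho_{1,j}=\theta_r\mu\rho_x/\sqrt n,\qquad
 \rho_{2,i}=\theta_g\mu\rho_x^2/\Lambda,\\
 \rho_S=\frac{\delta\theta_c^2\mu^2\rho_x^2}
 {(\theta_r\mu+G/\rho_x)^2/(4\mu)+\theta_c\mu}.
 \end{gathered}
\end{equation}
It gives $B_\rho=(1-\theta_r)\mu\rho_x^2$ and $\bar d_\rho=\rho_x$.

Fix $(x_0,\lambda_0)\in\Omega_\rho$, and set $r_0:=r(x_0,\lambda_0)$ and
$d:=\norm{x_0-x^\star}$. A trajectory is \emph{admissible} if it is a
continuous map $[0,\infty)\to\Omega_\rho$ that starts at
$(x_0,\lambda_0)$ and has $x(t)\to x^\star$. Its \emph{peak} is
$\sup_t\norm{x(t)-x^\star}$, and its \emph{length} is the length of the
curve $x(\cdot)$. Define
\begin{equation}\label{eq:HL}
 H:=\inf\text{peak},\qquad L:=\inf\text{length},
\end{equation}
over all admissible trajectories. The number $H$ is the \emph{forced
excursion}. A convergent trajectory that obeys nonincreasing performance
functions $\rho(t)$ is admissible for $\rho:=\rho(0)$. Lower bounds on
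$H$ and $L$ therefore apply to all such functions, and in particular to
the flow of \cite{gkesoulis2026} with any gains.

Every initial state in $\Omega_\rho$ has an $\alpha\in[0,1)$ with
\begin{equation}\label{eq:alpha}
 |r_{0,j}|\leq\alpha\rho_{1,j},\quad j=1,\ldots,n .
\end{equation}
For $h\geq0$, let
\begin{equation}\label{eq:Psi}
 \begin{aligned}
 P_\alpha(h)&:=h\bigl(\mu h+(1-\alpha)\rmin\bigr),\\
 \Psi_\alpha(h)&:=\bigl(\sqrt{P_0(h)}+\sqrt{P_\alpha(h)}\bigr)^2,
 \end{aligned}
\end{equation}
and let $h_\alpha$ be the inverse of $\Psi_\alpha$. For example,
\[
 h_0(B)=\bigl(\sqrt{\rmin^2+\mu B}-\rmin\bigr)/(2\mu).
\]
Since $\Psi_\alpha(h)/h$ is increasing,
\begin{equation}\label{eq:scaling}
 h_\alpha(tB)\geq t\,h_\alpha(B),\quad 0\leq t\leq1 .
\end{equation}

\section{Trajectories with small excursion}\label{sec:upper}
The first theorem bounds $H$ and $L$ by the amount by which the
strong-convexity certificate overestimates $\mu d^2$. Its proof combines
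the usual homotopy in the problem data \cite{ferreau2008} with proximal
terms \cite{rockafellar1976}. The multipliers are split in two to control
$S$, and the unused stationarity tolerance pulls the trajectory toward
the segment from $x_0$ to $x^\star$.
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:problem}--\ref{ass:slater}, let
$(x_0,\lambda_0)\in\Omega_\rho$ satisfy \eqref{eq:alpha}, and set
\begin{equation}\label{eq:Delta}
 \begin{aligned}
 \Delta:={}&r_0^\top(x_0-x^\star)-\lambda_0^\top g(x_0)\\
 &+(\lambda^\star)^\top g^+(x_0)-\mu d^2 .
 \end{aligned}
\end{equation}
Then $0\leq\Delta\leq B_\rho+bd$, $L\leq\bar d_\rho$, and
\begin{equation}\label{eq:upper}
 H\leq d+h_\alpha(\Delta),\quad
 L^2\leq d^2+\frac{4h_\alpha(\Delta)^2}{(1-\alpha)^2}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Perturbed KKT system.}
Let $Y$ consist of the vectors $y=\col(y',y'')$ with
$0\leq y'\leq\lambda_0$ and $y''\geq0$. Put $\lambda(y):=y'+y''$ and
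$\tilde g:=\col(g,g)$. Say that $(x,y)\in\R^n\times Y$ solves the
perturbation $(p,q)$ if
\begin{equation}\label{eq:perturbed}
 r(x,\lambda(y))=p,\qquad \tilde g(x)-q\in N_Y(y).
\end{equation}
For two such solutions, convexity bounds $(p^1-p^2)^\top(x^1-x^2)$ below
by $\mu\norm{x^1-x^2}^2+(y^1-y^2)^\top(\tilde g(x^1)-\tilde g(x^2))$.
Monotonicity of $N_Y$ then gives
\begin{equation}\label{eq:monotone}
 \begin{aligned}
 \mu\norm{x^1-x^2}^2\leq{}&(p^1-p^2)^\top(x^1-x^2)\\
 &-(q^1-q^2)^\top(y^1-y^2).
 \end{aligned}
\end{equation}
Set $y_0:=\col(\lambda_0,0)$, $y^\star:=\col(0,\lambda^\star)$, and
$q_0:=\col(g(x_0),g^+(x_0))$. Then $(x_0,y_0)$ solves $(r_0,q_0)$ and
$(x^\star,y^\star)$ solves $(0,0)$. For these two solutions the right
side of \eqref{eq:monotone} is $\Delta+\mu d^2$, so $\Delta\geq0$. By
\eqref{eq:certificate},
\begin{equation}\label{eq:energy}
 \Delta+\mu d^2\leq bd+B_\rho\leq\mu\bar d_\rho^{\,2}.
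\end{equation}

\emph{Homotopy.}
For $\tau\in[0,1]$, let
$(\bar x_\tau,\bar y_\tau):=\tau(x_0,y_0)+(1-\tau)(x^\star,y^\star)$.
Take $\eps>0$ and a function $\psi_\tau(e)\geq0$ that is convex in $e$,
continuous in $(\tau,e)$, and zero at $e=0$. On $\R^n\times Y$,
\begin{equation*}
 \begin{aligned}
 &f(x)-\tau r_0^\top x+\psi_\tau(x-\bar x_\tau)\\
 &\qquad+y^\top(\tilde g(x)-\tau q_0)-\tfrac\eps2\norm{y-\bar y_\tau}^2
 \end{aligned}
\end{equation*}
is strongly convex in $x$ and strongly concave in $y$. It thus has a
unique saddle point $(x_\tau,y_\tau)$. With $e:=x_\tau-\bar x_\tau$, this
point is characterized by \eqref{eq:perturbed} with
\begin{equation}\label{eq:pq}
 p=\tau r_0-\zeta,\quad q=\tau q_0+\eps(y_\tau-\bar y_\tau)
\end{equation}
for some $\zeta\in\partial\psi_\tau(e)$. It equals $(x_0,y_0)$ at
$\tau=1$ and $(x^\star,y^\star)$ at $\tau=0$. Apply \eqref{eq:monotone}
between $(x_\tau,y_\tau)$ and these two endpoints, with weights $\tau$
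and $1-\tau$, respectively. The left sides add up to
$\mu\norm e^2+\mu\tau(1-\tau)d^2$, and \eqref{eq:pq} yields
\begin{equation}\label{eq:key}
 \mu\norm e^2+\zeta^\top e+\eps\norm{y_\tau-\bar y_\tau}^2
 \leq\tau(1-\tau)\Delta .
\end{equation}
Since $\zeta^\top e\geq0$, the saddle points are bounded. Limits of
saddle points are saddle points, so uniqueness gives continuity in
$\tau$. The trajectory is $(x_\tau,\lambda(y_\tau))$ with
$\tau:=(1-t)_+$.

\emph{Violation and slack.}
By \eqref{eq:key}, $\norm{q-\tau q_0}\leq\beta:=\sqrt{\eps\Delta}/2$.
The second block of the inclusion in \eqref{eq:perturbed} gives
$g_i(x_\tau)\leq g_i^+(x_0)+\beta$. If $y'_{\tau,i}>0$, the first block
gives $g_i(x_\tau)\geq\tau g_i(x_0)-\beta$, hence
$s_i(x_\tau)\leq s_i(x_0)+\beta$. If $y''_{\tau,i}>0$, then
$g_i(x_\tau)\geq\eps(y''_{\tau,i}-\bar y''_{\tau,i})$. In this case
$s_i(x_\tau)\leq\beta$, and $s_i(x_\tau)>0$ forces
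$y''_{\tau,i}<\lambda_i^\star$. Therefore
\[
 S\leq\textstyle\sum_i\lambda_{0,i}(s_i(x_0)+\beta)^2
 +\beta^2\sum_i\lambda_i^\star .
\]
The last two bounds in \eqref{eq:funnel} thus hold for all $\tau$ once
$\eps$ is small.

\emph{Peak.}
Take $\vartheta\in(0,1)$ and
$\psi_\tau(e):=\vartheta(1-\alpha\tau)\rmin\norm e$. Then
$|p_j|\leq\alpha\tau\rho_{1,j}+\vartheta(1-\alpha\tau)\rmin<\rho_{1,j}$,
so the trajectory is admissible. Here $\zeta^\top e=\psi_\tau(e)$. For
$0<\tau<1$, Cauchy--Schwarz and \eqref{eq:key} give
\[
 \Psi_\alpha(\norm e)\leq\frac{P_0(\norm e)}{\tau}
 +\frac{P_\alpha(\norm e)}{1-\tau}\leq\frac\Delta\vartheta .
\]
The peak is at most $d+h_\alpha(\Delta/\vartheta)$. Let $\vartheta\to1$.

\emph{Length.}
Take instead $\psi_\tau(e):=\nu\norm e^2/2$ with $\nu\geq0$. Then
\eqref{eq:monotone} and \eqref{eq:pq} give
$(\mu+\nu)\norm{x_\tau-x_{\tau'}}^2\leq(\tau-\tau')(\phi_\tau-\phi_{\tau'})$,
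where
\[
 \phi_\tau:=(r_0+\nu(x_0-x^\star))^\top x_\tau
 -(q_0-\eps(y_0-y^\star))^\top y_\tau .
\]
Summation over a partition and Cauchy--Schwarz bound the squared length by
\[
 \frac{\phi_1-\phi_0}{\mu+\nu}
 =d^2+\frac{\Delta+\eps\norm{y_0-y^\star}^2}{\mu+\nu}.
\]
For $\nu=0$ the trajectory is admissible because $p=\tau r_0$. Letting
$\eps\to0$ gives $L\leq\bar d_\rho$ by \eqref{eq:energy}, and also
settles the case $\Delta=0$. If $\Delta>0$, put
$\varrho:=\vartheta(1-\alpha)\rmin$, let $k>0$ solve
$4k(\mu k+\varrho)=\Delta$, and take $\nu:=\varrho/k$. Then
$\Delta/(\mu+\nu)=4k^2$, and \eqref{eq:key} gives $\norm e\leq k$ and
$\norm\zeta\leq\varrho$. The trajectory is again admissible, so
$L^2\leq d^2+4k^2$. Finally, $\Psi_\alpha\leq4P_0$ gives
$\Psi_\alpha(\vartheta(1-\alpha)k)\leq\Delta$, that is,
$\vartheta(1-\alpha)k\leq h_\alpha(\Delta)$. Let $\vartheta\to1$.
\end{proof}
\begin{remark}
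These trajectories use $x^\star$ and $\lambda^\star$. They measure what
the specifications permit and are not proposed as a feedback law. Each
has compact range in $\Omega_\rho$ and stops at a KKT pair. When run fast
enough, it therefore obeys any continuous positive performance functions
with initial value $\rho$.
\end{remark}

\section{Forced departure from the optimizer}\label{sec:lower}
An initial state in $\Omega_\rho$ is called a \emph{warm start} if
$d\leq2B_\rho/G$. Under \eqref{eq:allocation}, this means
$d=O(\rho_x^2)$. The following theorem shows that the constant in the
peak bound \eqref{eq:upper} is exact, already for such starts.
\begin{theorem}\label{thm:lower}
Fix $\mu,\delta,G>0$, $\alpha\in[0,1)$, $n\geq4$, and $m\geq5$. Let
$H^\star(\rho)$ and $L^\star(\rho)$ be the suprema of $H$ and $L$ over all
problems satisfying Assumptions~\ref{ass:problem}--\ref{ass:slater} and
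all warm starts satisfying \eqref{eq:alpha}. As $\rho\to0$, with no
restriction on the ratios of its components,
\begin{equation}\label{eq:sharp}
 \frac{H^\star(\rho)}{h_\alpha(B_\rho)}\to1,\qquad
 \frac{2B_\rho/G}{h_\alpha(B_\rho)}\to0 .
\end{equation}
If $\alpha=0$, then also $L^\star(\rho)/h_0(B_\rho)\to2$. The same limits
hold when the suprema are restricted to projection problems.
\end{theorem}
\begin{proof}
\emph{Upper bounds.}
At $h=h_\alpha(B_\rho)$, \eqref{eq:Psi} gives
$4\mu h^2\leq B_\rho\leq4h(\mu h+\rmin)$. Hence $h\to0$ and
$B_\rho/h\to0$, which is the second limit in \eqref{eq:sharp}. A warm
start has $\Delta\leq(1+2b/G)B_\rho$. Theorem~\ref{thm:upper} and
\eqref{eq:scaling} now give the required upper bounds on $H^\star$ and
$L^\star$.

\emph{Parameters.}
Fix $\eta\in(0,1/4)$, and set $\kappa:=(1-\alpha)\eta/8$ and
$K:=4/(\eta\kappa^2)$. Put $R:=G/(2\mu)$ and $\gamma:=\delta/R$, so that
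$\Lambda\gamma=\mu R$. Define
\begin{equation*}
 \begin{gathered}
 \bar s:=\sqrt{\rho_S/\Lambda},\qquad W:=(1-\eta)(\rmax+\bar s),\\
 \alpha':=(1-3\eta)\alpha,\qquad B':=(1-3\eta)\Lambda W,
 \end{gathered}
\end{equation*}
and $h:=h_{\alpha'}(B')$. By \eqref{eq:B}, the ratio
$\Lambda(\rmax+\bar s)/B_\rho$ is at most one and tends to one. By
\eqref{eq:Psi}, there is $a\in[1/2,1)$ with
\begin{equation}\label{eq:a}
 a^2B'=P_0(h),\qquad(1-a)^2B'=P_{\alpha'}(h).
\end{equation}
Consequently $(2a-1)\Lambda W/h=\alpha\rmin$ and
$(1-a)^2\geq(1-\alpha)a^2\geq(1-\alpha)/4$.

\emph{Construction.}
Relabel so that $\rho_{1,1}=\rmin$ and $\rho_{2,1}=\rmax$. It suffices to
treat $n=4$ and $m=5$. Further variables may enter only $f$ and start at
their optimal values, and further constraints may equal $-\delta$. With
$x=\col(z,v,x_3,x_4)$ and $w:=g_1-g_2$, let
\begin{equation}\label{eq:example}
 \begin{aligned}
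 g_1&:=K\gamma x_3,\qquad g_2:=K\gamma x_4,\\
 g_3&:=K(\gamma v-g_1),\\
 g_4&:=g_3+Ka\,(w-aWz/h),\\
 g_5&:=g_4+K(1-a)\bigl(w-W+(1-a)Wz/h\bigr).
 \end{aligned}
\end{equation}
Let $x_0$ be the point with $z=0$, $g_1=(1-\eta)\rmax$,
$g_2=-(1-\eta)\bar s$, and $g_5=0$. There $w=W$, $g_4=0$, $g_3<0$, and
$\gamma v_0=(1-a)W-(1-\eta)\bar s$. Hence
\[
 \norm{x_0}\leq(1+1/K)W/\gamma\leq2B_\rho/G .
\]
Take $f(x):=\frac\mu2\norm{x-c}^2$ with
$c:=\col(0,(1-\eta)R,x_{0,3},0)$. Writing $\pi_i:=K\lambda_i/\Lambda$ for
$i=3,4,5$, the stationarity residual is
\begin{equation}\label{eq:example-residual}
 \begin{aligned}
 r_1&=\mu z-(\Lambda W/h)\bigl(a^2\pi_4+(2a-1)\pi_5\bigr),\\
 r_2&=\mu v+\mu R(\pi_3+\pi_4+\pi_5-1+\eta),\\
 r_3&=\mu(x_3-x_{0,3})\\
 &\quad+K\gamma\bigl(\lambda_1-\Lambda\pi_3-\Lambda(1-a)\pi_4\bigr),\\
 r_4&=\mu x_4+K\gamma\bigl(\lambda_2-\Lambda a\pi_4-\Lambda\pi_5\bigr).
 \end{aligned}
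\end{equation}

\emph{Slater point, optimizer, and initial state.}
Let $\rho$ be small. At $x_s:=-R\col(0,1+1/K,1/K,1/K)$, the first four
constraints equal $-\delta$ and $g_5<-\delta$. Also
$\norm{x_s-c}\leq(2-\eta+3/K)R+x_{0,3}\leq2R$, which proves
Assumption~\ref{ass:slater}. The origin is feasible with $g_1=g_3=0$. Its
residual vanishes for $\pi_3=1-\eta$,
$\lambda_1=\Lambda\pi_3+\mu x_{0,3}/(K\gamma)$, and all other multipliers
zero. Thus $x^\star=0$.

At $x_0$, take $\pi_5:=1-\eta-v_0/R$,
$\lambda_2:=\Lambda\pi_5-\mu x_{0,4}/(K\gamma)$, and all other
multipliers zero. Since $x_0\to0$, both $\pi_5$ and $\lambda_2/\Lambda$
lie in $(0,1)$ for small $\rho$. Then $r_2=r_3=r_4=0$,
$|r_1|=\pi_5\alpha\rmin$, and $S=\lambda_2(1-\eta)^2\bar s^2<\rho_S$.
This is a warm start that satisfies \eqref{eq:alpha}.

\emph{Obstruction.}
Along an admissible trajectory, $w$ starts at $W$ and tends to zero.
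Consider a time at which $w=aW$, and suppose that $z<(1-\eta)h$. Then
\[
 \begin{aligned}
 g_4-g_3&=Ka^2W(1-z/h)>2\kappa KW,\\
 g_4-g_5&=K(1-a)^2W(1-z/h)>2\kappa KW .
 \end{aligned}
\]
Since $g_4<\rmax\leq2W\leq\kappa KW$, both $s_3$ and $s_5$ exceed
$\kappa KW$. The slack bound $S<\Lambda\bar s^2\leq4\Lambda W^2$
therefore gives $\pi_3+\pi_5\leq4/(K\kappa^2)=\eta$. Next, $g_3<0$ gives
$\gamma v<\rmax$. From $r_2>-b$, for small $\rho$,
\[
 \pi_3+\pi_4+\pi_5>1-\eta-\rmax/\delta-2b/G\geq1-2\eta .
\]
Hence $\pi_4\geq1-3\eta$. By \eqref{eq:example-residual} and
\eqref{eq:a},
\[
 r_1\leq\mu z-a^2B'/h=\mu(z-h)-\rmin<-\rmin,
\]
which contradicts \eqref{eq:funnel}. Thus $z$ reaches $(1-\eta)h$. Since
$z$ starts at zero and tends to zero, $H\geq(1-\eta)h$ and
$L\geq2(1-\eta)h$.

Finally, $\Psi_{\alpha'}\leq(1+3\eta/(1-\alpha))\Psi_\alpha$, so
\eqref{eq:scaling} gives
\[
 h\geq\frac{B'/B_\rho}{1+3\eta/(1-\alpha)}\,h_\alpha(B_\rho).
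\]
Letting $\rho\to0$ and then $\eta\to0$ completes the proof.
\end{proof}
\begin{remark}\label{rem:allocation}
For the allocation \eqref{eq:allocation} and $r_0=0$,
\[
 \lim_{\rho_x\to0}\frac{H^\star}{\rho_x}
 =\frac12\Bigl(\sqrt{1-\theta_r+\theta_r^2/n}-\theta_r/\sqrt n\Bigr).
\]
The limit is $.3$ for $\theta_r=.4$ and $n=4$, and it tends to $1/2$ as
$\theta_r\to0$. More generally, suppose that small bounds with
$\rmin\leq\mu\rho_x$ allow a peak of at most $\rho_x$ from every warm
start. Theorem~\ref{thm:lower} then gives
$B_\rho\leq(8+o(1))\mu\rho_x^2$. In this regime, the orders
$\rho_{2,i}=O(\rho_x^2)$ and $\rho_S=O(\rho_x^4)$ of
\eqref{eq:allocation} are necessary for every algorithm.
\end{remark}
\begin{remark}
For fixed $\eta$, the coefficients in \eqref{eq:example} stay bounded as
$\rho\to0$. The obstruction uses only the continuity of $x$, so resetting
the multipliers does not remove it. The initial multipliers are nonzero,
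and no lower bound is claimed for $\lambda_0=0$.
\end{remark}

\section{Cost of avoiding the excursion}\label{sec:cost}
On a particular instance, $H$ may be far below its worst case. This
section shows how costly it can be to exploit or to detect such a gap.
Throughout, $\mu=\delta=1$, $G=2$, and $\rho$ is given by
\eqref{eq:allocation} with the weights $(.4,.3,.3)$ of
\cite{gkesoulis2026}. With $\omega:=\rho_x^2/4$,
\begin{equation}\label{eq:normalized}
 \rho_{1,j}=\rmin\leq.4\rho_x,\quad
 \omega<\rho_{2,i}<2\omega,\quad\rho_S<2\omega^2 .
\end{equation}

Let $\varphi$ be a conjunction of $M\geq1$ clauses, each with one to
three literals, in Boolean variables $\sigma_1,\ldots,\sigma_N$. Assume
that the assignments $0$ and $\sigma^0$ satisfy $\varphi$. Let $D_i$ count
the occurrences of variable $i$, so that $\sum_iD_i\leq3M$. For
$u\in\R^N$, identify the literals $\sigma_i$ and $\neg\sigma_i$ with the
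functions $\ell(u):=u_i-\omega$ and $\ell(u):=-u_i$, respectively. At
$u=\omega\sigma$, true literals equal $0$ and false literals equal
$-\omega$.

Set $n:=N+M+2$. Choose $\eta\in(0,1/8]$, $\rho_x\in(0,\eta/4]$, an
integer $Q\in[1,M]$, and $h>0$ with
\begin{equation}\label{eq:depth}
 \Psi_0(h)=4h(h+\rmin)\leq(1-\eta)Q\omega/(6M).
\end{equation}
This implies $h\leq\rho_x$, and it holds for $h=Q\rho_x/(50M)$. With
$K:=800n/\eta^3$ and $x=\col(z,v,u/K,w/K)$, where $w\in\R^M$, define the
constraints
\begin{equation}\label{eq:formula}
 \begin{aligned}
 g_i&:=u_i,\qquad g_{C,\ell}:=K(\ell(u)-w_C),\\
 g_C&:=-K\bigl(\omega z/(2h)+w_C\bigr),\\
 g_\diamond&:=K\bigl(12v+\tfrac1M\textstyle\sum_Cw_C
 -\tfrac1M\sum_iD_iu_i\bigr),
 \end{aligned}
\end{equation}
for all variables $i$, clauses $C$, and literals $\ell\in C$. Let
$f(x):=\frac12\norm{x-c}^2$, where $c$ has $z=0$, $v=1$,
$u=\omega\mathbf 1$, and $w=0$. Write $\pi:=K\lambda$ for the multipliers
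of the last three families. The components of the residual are
\begin{equation}\label{eq:formula-residual}
 \begin{aligned}
 r_z&=z-\tfrac\omega{2h}\textstyle\sum_C\pi_C,\qquad
 r_v=v-1+12\pi_\diamond,\\
 r_i&=\tfrac{u_i-\omega}K+K\bigl(\lambda_i
 +\textstyle\sum_{C,\ell}\pi_{C,\ell}\tfrac{\partial\ell}{\partial u_i}
 -\tfrac{D_i\pi_\diamond}M\bigr),\\
 r_C&=\tfrac{w_C}K+K\bigl(\tfrac{\pi_\diamond}M-\pi_C
 -\textstyle\sum_{\ell\in C}\pi_{C,\ell}\bigr).
 \end{aligned}
\end{equation}
A state is \emph{basic} if $z=0$, $w=0$, $u\in[0,\omega]^N$,
$g_\diamond=0$, $r=0$, all $\pi_C$ vanish, and the $\pi_{C,\ell}$ are
nonnegative and vanish unless $\ell(u)=0$. Thus a basic state is obtained
by dividing $\pi_\diamond/M$ among the vanishing literals of each clause
and solving $r_i=0$ for $\lambda_i$. The initial state is any basic state
with $u=\omega\sigma^0$.

A flip is \emph{supported} if every clause has a literal that is true
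both before and after it. A clause is \emph{blocked} at $u$ if all its
literals have $\ell(u)\leq-(1/2-\eta/8)\omega$. An assignment $\sigma$
\emph{rounds} $u$ if $u_i\geq(1/2-\eta/8)\omega$ whenever $\sigma_i=1$
and $u_i\leq(1/2+\eta/8)\omega$ whenever $\sigma_i=0$. The roundings of
$u$ form a subcube, and every clause falsified by one of them is blocked
at $u$.
\begin{lemma}\label{lem:formula}
This projection problem satisfies
Assumptions~\ref{ass:problem}--\ref{ass:slater} and has $x^\star=0$.
Basic states lie in $\Omega_\rho$ and have $S=0$ and $\norm x\leq\omega$.
Moreover:
\begin{enumerate}
\item If supported flips join $\sigma^0$ to $0$, then $H\leq\omega$.
\item Every state in $\Omega_\rho$ with at least $Q$ blocked clauses has
$\norm x\geq(1-\eta)h$.
\item For every admissible trajectory and $T>0$, there are assignments
$\sigma^1,\ldots,\sigma^J$ such that $\sigma^J$ is a nearest vertex to
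$u(T)/\omega$, each pair $\sigma^{j-1},\sigma^j$ rounds a common point
$u(t)$, and the length is at least $(J-1)\eta\omega/(8K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Basic states.}
The point $x_s$ with $z=0$, $v=-1/2$, $u=-\mathbf 1$, and all $w_C=2$
has $g\leq-\mathbf 1$ and $\norm{x_s-c}^2\leq9/4+4n/K^2\leq4$. In a basic
state, $0\leq v\leq\omega/4$, so $\pi_\diamond>0$ and
$\norm x\leq\omega/4+\sqrt N\omega/K\leq\omega$. Since
$\pi_{C,\ell}\leq\pi_\diamond/M$ and $u_i\leq\omega$, the equation
$r_i=0$ gives $\lambda_i\geq0$. All constraints are at most $\omega$, and
those with a positive multiplier are nonnegative. Hence $S=0$ and the
state lies in $\Omega_\rho$. A basic state with $u=0$ has $x=0$ and is a
KKT pair.

During a supported flip, move $u$ along the edge of the cube and keep the
weight of each clause on a literal that stays true. At a vertex, transfer
the weights linearly between true literals. All these states are basic,
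which proves 1).

\emph{Blocked clauses.}
Let $\mathcal B$ be a set of $Q$ blocked clauses, and suppose that
$\norm x<(1-\eta)h$. From $g_C<2\omega$ it follows that
$w_C>-(1-\eta)\omega/2-2\omega/K$. Thus $s_{C,\ell}\geq K\eta\omega/4$
for $C\in\mathcal B$, and $S<2\omega^2$ gives
\[
 \textstyle\sum_{C\in\mathcal B}\sum_{\ell\in C}\pi_{C,\ell}
 \leq32/(K\eta^2).
\]
All components of $x$ and $r$ are at most $\rho_x\leq\eta/4$ in absolute
value. Hence \eqref{eq:formula-residual} gives
$12\pi_\diamond\geq1-\eta/2$ and
$\pi_C+\sum_\ell\pi_{C,\ell}\geq\pi_\diamond/M-1/K$. Summation over
$\mathcal B$ yields
\[
 \sum_C\pi_C\geq Q\Bigl(\frac{1-\eta/2}{12M}-\frac{33}{K\eta^2}\Bigr)
 \geq\frac{(1-\eta)Q}{12M}.
\]
By \eqref{eq:depth}, $r_z<h-(1-\eta)Q\omega/(24Mh)\leq-\rmin$. This
contradiction proves 2).

\emph{Rounding a trajectory.}
Put $t_0:=0$. Let $t_j$ be the first time after $t_{j-1}$ at which
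$\norm{u(t)-u(t_{j-1})}_\infty=\eta\omega/8$, or $T$ if there is no such
time before $T$. By uniform continuity, $t_J=T$ for some $J$. Let
$\sigma^j$ be a nearest vertex to $u(t_j)/\omega$. Both $\sigma^{j-1}$
and $\sigma^j$ round $u(t_j)$, and each of the first $J-1$ intervals adds
at least $\eta\omega/(8K)$ to the length. This proves 3).
\end{proof}

The first consequence is unconditional. The two infima in \eqref{eq:HL}
can be in exponential conflict.
\begin{theorem}\label{thm:length}
Let $k\geq1$ be an integer, $n:=k^2+2k+2$, and $0<\rho_x\leq1/32$. For
the data and bounds of this section, there are a projection problem and
an initial state with $H\leq\rho_x^2/4$ and $L\leq\rho_x$, for which
every admissible trajectory with peak below $\rho_x/(60k^2)$ has length
at least
\begin{equation}\label{eq:long}
 10^{-9}\,2^k\rho_x^2/n .
\end{equation}
The problem has $n$ variables, at most $4n$ constraints, and coefficients
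bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
The doubling construction of \cite{gopalan2009} gives a formula with
$N=2k$ and $M=k^2$ whose solutions, joined by flips, form a path with
$2^{k+1}-2$ edges from $0$ to some $\sigma^0$. It starts from the empty
formula. Each step adds variables $\sigma',\sigma''$, the clause
$\neg\sigma'\vee\sigma''$, and the clauses
$\sigma'\vee\neg\sigma''\vee[\sigma_i=\sigma_i^0]$ for all old $i$, where
the bracket denotes the corresponding literal. The new solutions are two
copies of the old path, at $(\sigma',\sigma'')=(0,0)$ and $(1,1)$, joined
through $(\sigma^0,0,1)$.

Apply Lemma~\ref{lem:formula} with $\eta:=1/8$, $Q:=1$, and
$h:=\rho_x/(50M)$. No clause contains a variable twice, so every flip
between solutions is supported and $H\leq\omega$.
Theorem~\ref{thm:upper} gives $L\leq\rho_x$. A trajectory with peak below
$\rho_x/(60M)\leq(1-\eta)h$ meets no blocked clause. The roundings of each
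$u(t)$ then form a subcube of solutions, which has dimension at most one
because a path contains no cycle. Apply part 3) of the lemma at a time
with $\norm{u(T)}_\infty<\omega/2$. Then $\sigma^J=0$ and
$J\geq2^{k+1}-2$. The length is at least $2^{k-1}\omega/(64K)$, which
exceeds \eqref{eq:long}.
\end{proof}
\begin{remark}
An absolutely continuous trajectory of length $l$ that stops by time $T$
has maximal speed at least $l/T$ and primal effort
$\int_0^T\norm{\dot x}^2dt\geq l^2/T$. For $\rho_x=k^{-3}$ and large $k$,
a distance bound smaller than the certified one by a polynomial factor
is thus feasible, but it requires exponential speed and effort.
\end{remark}

The second consequence uses the following result
\cite[Theorem~1.5]{hirahara2024}, \cite[Theorem~3.1]{ohsaka2023}. There is
a constant $\beta_0\in(0,1)$ such that, given a 3-CNF formula with $M$
clauses and two of its solutions, it is PSPACE-hard to distinguish two
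cases. In the \emph{connected} case, the two solutions are joined by
flips through solutions. In the \emph{separated} case, every flip
sequence joining them contains an assignment that falsifies more than
$\beta_0M$ clauses. The version without a gap, which suffices for part 2)
below, is due to \cite{gopalan2009}.
\begin{theorem}\label{thm:hard}
For the data and bounds of this section, let an instance consist of a
rational projection problem, a Slater point, a KKT pair, and an initial
state in $\Omega_\rho$ with $r_0=0$ and $S=0$.
\begin{enumerate}
\item There is a constant $c_0>0$ such that, for every fixed rational
$\rho_x\in(0,c_0]$, it is PSPACE-hard to distinguish $H\leq\rho_x^2/4$
from $H\geq c_0\rho_x$.
\item Let $\rho_x$ be part of the input, and let $\hat H:=d+h_0(\Delta)$
be the bound of Theorem~\ref{thm:upper}. For every fixed rational
$\eta\in(0,1/8]$, it is PSPACE-hard to distinguish $H\leq\eta\hat H$ from
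$H\geq(1-4\eta)\hat H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deleting tautological clauses and repeated literals preserves both cases
and makes every flip between solutions supported. After negating
variables, the two given solutions are $0$ and some $\sigma^\dagger$. In
both reductions, all data are rational and computable in polynomial time.

\emph{Constant fraction of the certificate.}
Set $c_0:=\beta_0/60$. Apply Lemma~\ref{lem:formula} with
$\sigma^0:=\sigma^\dagger$, $\eta:=1/8$, $Q:=\lceil\beta_0M\rceil$, and
$h:=Q\rho_x/(50M)$. In the connected case, $H\leq\omega$. In the
separated case, apply part 3) of the lemma to an admissible trajectory at
a time with $\norm{u(T)}_\infty<\omega/2$. Joining consecutive
assignments inside their common subcube gives a flip sequence from
$\sigma^0$ to $0$ that consists of roundings. One of them falsifies at
least $Q$ clauses. By part 2) of the lemma, the peak is at least
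$7h/8\geq c_0\rho_x$.

\emph{Almost all of the bound $\hat H$.}
Add a key variable $\sigma_{\rm k}$, a gate variable $\sigma_{\rm g}$,
the clauses $\neg\sigma_{\rm k}\vee[\sigma_i=\sigma_i^\dagger]$ for all
old $i$, and the clause
\begin{equation}\label{eq:gate}
 \sigma_{\rm k}\vee\sigma_{\rm g}\vee\neg\sigma_{\rm g}.
\end{equation}
This clause is always true, but it supports a flip of the gate only when
the key is set. Let $M$ now count all clauses, and let $\sigma^0$ have
$\sigma_{\rm g}=1$ and all other entries zero. Take $Q:=1$ and
$\rho_x:=\eta/(25M)$. The initial state has $v_0=\omega/(6M)$. Choose a
rational $h$ between $(1-2\eta)h_0(v_0)$ and $(1-\eta)h_0(v_0)$. It
satisfies \eqref{eq:depth} by \eqref{eq:scaling}.

Only the constraint $g_{\rm g}=u_{\rm g}$ contributes to
\eqref{eq:Delta}. Since $D_{\rm g}=2$, \eqref{eq:formula-residual} gives
\[
 \lambda_{0,\rm g}=\frac{1-v_0}{12M},\qquad
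 \lambda^\star_{\rm g}=\frac3{12M}+\frac\omega{K^2},
\]
where the KKT pair is a basic state with $u=0$. With
$d^2=v_0^2+\omega^2/K^2$, this yields
$\Delta=v_0-v_0^2/2\in[v_0/2,v_0]$. Since $h_0(v_0)\geq\rho_x/(50M)$,
\eqref{eq:scaling} gives $h_0(\Delta)\geq\rho_x/(100M)$. Therefore
\begin{equation}\label{eq:small-start}
 d\leq\omega\leq\eta h_0(\Delta).
\end{equation}

In the connected case, walk to $\sigma^\dagger$, set the key, clear the
gate, clear the key, and walk back. These flips are supported, so
$H\leq\omega\leq\eta\hat H$.

In the separated case, suppose that an admissible trajectory has peak
below $(1-\eta)h$. It meets no blocked clause, so all its roundings are
solutions. Apply part 3) of the lemma at a time $T$ with
$u_{\rm g}(T)=\omega/2$. Then $\sigma^J$ is joined to $\sigma^0$ through
solutions, so its old variables do not form $\sigma^\dagger$. Its key is
therefore zero, and $u_{\rm k}(T)\leq\omega/2$. The clause
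\eqref{eq:gate} is then blocked, which is a contradiction. Hence
$H\geq(1-\eta)h\geq(1-3\eta)h_0(\Delta)$, and \eqref{eq:small-start}
gives $H\geq(1-4\eta)\hat H$.
\end{proof}
\begin{remark}
Consider any polynomial-time procedure that outputs a valid upper bound
on $H$. Unless $\mathrm P=\mathrm{PSPACE}$, its output is at least
$c_0\bar d_\rho$ on some instances with $H\leq\bar d_\rho^{\,2}/4$. It is
also at least $(1-4\eta)\hat H$ on some instances with
$H\leq\eta\hat H$. Improvements on special problem classes are not
excluded.
\end{remark}

\section{Numerical example}\label{sec:numerical}
The obstruction is already visible at moderate parameter values and can
be checked by hand. Use the data of Section~\ref{sec:cost} with $n=4$ and
$\rho_x=.05$. Then $\rho_{1,j}=.01$, $\rho_{2,i}=7.5\cdot10^{-4}$, and
$\rho_S\approx5.51\cdot10^{-7}$. In \eqref{eq:example}, take $\gamma=1$,
$a=1/2$, $K=100$, $W=.00125$, and $h=.0125$. With
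$\xi:=6.25\cdot10^{-6}$, set
\[
 c:=\col(0,.9,\xi,0),\qquad x_0:=\col(0,0,\xi,-\xi).
\]
Then \eqref{eq:example-residual} holds with $\eta=.1$, the optimizer is
the origin, and $\col(0,-1.01,-.01,-.01)$ is a Slater point. The
multipliers $\lambda_5=.009$ and $\lambda_2=.9+\xi/100$, with the others
zero, give $r_0=0$ and $S<3.6\cdot10^{-7}$.

Suppose that $w=W/2$ and $z\leq.005$ at a state in $\Omega_\rho$. Then
$s_3,s_5>.018$, so $\pi_3+\pi_5<.18$. The bound on $r_2$ gives
$\pi_4>.7$, and hence $r_1=z-.025\pi_4<-.01$, which is excluded. Every
admissible trajectory must therefore go beyond distance $.005$ from the
optimizer. This is more than $500$ times its initial distance
$d<9\cdot10^{-6}$.

\section{Conclusion}\label{sec:conclusion}
For fixed allocation weights and small bounds, the distance certificate
of \cite{gkesoulis2026} can be improved in the worst case only by a
constant factor, even from warm starts and for any continuous algorithm.
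The best constant that the specifications permit from such starts has
been identified. Instances on which much more is possible are PSPACE-hard
to recognize and can require exponentially long trajectories. It remains
open whether an explicit first-order feedback attains the constant of
Theorem~\ref{thm:lower}, and what the exact length constant is when
$\alpha>0$.

\end{document}
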